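# A short proof of the hardness of split cut separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caprara and Letchford proved that the separation problem for *split cuts* is strongly $\mathcal{NP}$-complete, even for pure integer programs with non-negative variables. We give a simpler proof. The point to be separated is placed at the half-integral centre of a parallelepiped, where it violates a split cut only if the whole polytope lies strictly between the two sides of a disjunction. Hardness then follows from max-cut by a parity argument, with no analysis of multipliers. We also include a proof of membership in $\mathcal{NP}$.

A small change to the construction shows that the problem remains strongly $\mathcal{NP}$-complete for 0-1 programs and the point $(\frac12,\dots,\frac12)$. It also shows that deciding whether a polytope in the unit cube has an empty split closure is strongly $\mathcal{NP}$-hard.

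**Key words.** cutting planes – split cuts – separation – complexity – central symmetry

## 1. Introduction

The *split cuts* of Cook, Kannan & Schrijver [9] have a central place among the cutting planes of integer programming. They include the *Chvátal-Gomory* cuts [6], Gomory's *mixed-integer* cuts and the *MIR-inequalities* of Nemhauser & Wolsey [19]; see Cornuéjols & Li [11] for the exact relationships. A cut has to be found before it can be used, and this raises the *separation problem*: does a given point of the LP relaxation violate some split cut?

Caprara & Letchford [5] showed that this problem is strongly $\mathcal{NP}$-complete, even when all variables are integer and non-negative. Their proof studies the multipliers from which a cut is derived. Separation is first written as a nonlinear mixed-integer program in these multipliers. A dominance lemma and four claims then show that, on suitable instances, the multipliers may be taken to be binary. Finally, the resulting cuts are identified with the $\{0,\frac12\}$-*cuts* of Caprara & Fischetti [4], whose violation is related to max-cut.

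In this paper we show that all of these intermediate steps can be dropped. We keep the parity equations underlying the reduction in [5], but bound the variables so that the relaxation is symmetric about a half-integral point. At such a point, the question of whether a split cut is violated is settled by taking the midpoint of two opposite points. The hardness proof uses only this observation and the $\mathcal{NP}$-completeness of max-cut.

Section 2 gives the definitions and the midpoint argument. Section 3 reviews earlier work and proves the theorem, first hardness and then membership in $\mathcal{NP}$, which is not argued explicitly in [5]. Section 4 treats 0-1 programs and other classes of cuts, and Section 5 concludes.

We write the LP relaxation as
$$P:=\{x\in\mathbb R^n: Ax\le b\},$$
where $A$ and $b$ are integral and have $m$ rows. Non-negativity constraints, when present, are rows of this system, and an equation counts as two rows. The variables indexed by a set $I\subseteq\{1,\dots,n\}$ are required to be integer. When $I$ contains every index, we speak of a *pure* integer linear program (ILP). A vector $x$ is *half-integral* if $2x$ is integral.

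For a graph $G=(V,E)$ and $S\subseteq V$, we let $\delta(S)$ be the set of edges with exactly one end in $S$, and abbreviate $\delta(\{v\})$ to $\delta(v)$. For $F\subseteq E$ we put $x(F):=\sum_{e\in F}x_e$.

## 2. Split cuts and symmetric polyhedra

A *disjunction* is a pair $(c,d)\in\mathbb Z^n\times\mathbb Z$ with $c_j=0$ for $j\notin I$. It defines the polyhedra
$$P^L:=\{x\in P: cx\le d\},\qquad P^R:=\{x\in P: cx\ge d+1\}.$$
A *split cut* is a linear inequality that is valid for both $P^L$ and $P^R$, for some disjunction. If $P^R$ is empty, then $cx\le d$ is a split cut, called a *Chvátal-Gomory* (CG) cut. The *closure* of $P$ with respect to a class of cuts is the set of points of $P$ that satisfy every cut in the class.

The decision form of the separation problem takes as input $A$, $b$, $I$ and a rational point $x^*\in P$. It asks whether $x^*$ violates a split cut.

We say that $P$ is *symmetric about* $x^*$ if $2x^*-x\in P$ for every $x\in P$.

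**Definition 1.** *A vector $c\in\mathbb Z^n$ is* thin *for $(P,x^*)$ if $cx^*\notin\mathbb Z$ and $|c(x-x^*)|<\frac12$ for all $x\in P$.*

**Lemma 1.** *Consider a pure ILP for which $P$ is symmetric about a half-integral point $x^*\in P$. Then $x^*$ violates a split cut if and only if there is a thin vector for $(P,x^*)$.*

*Proof.* If $c$ is thin, then $cx^*=d+\frac12$ for some integer $d$, and $d<cx<d+1$ on $P$. Thus $P^L$ and $P^R$ are both empty, and $cx\le d$ is a split cut violated by $x^*$.

Conversely, suppose that $x^*$ violates a split cut obtained from $(c,d)$. Then $x^*$ lies in neither $P^L$ nor $P^R$, so $cx^*=d+\frac12$ by half-integrality. If some $x\in P$ had $|c(x-x^*)|\ge\frac12$, one of the points $x$ and $2x^*-x$ would lie in $P^L$ and the other in $P^R$. Both would satisfy the cut, and so would their midpoint $x^*$. Hence $c$ is thin. □

Averaging two points to protect a half-integral point from cuts is a familiar device in lower bounds on rank; see Chvátal, Cook & Hartmann [7]. Here symmetry turns it into an exact criterion.

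## 3. Separation

### 3.1. Known results

Strong $\mathcal{NP}$-completeness of separation was proved for $\{0,\frac12\}$-cuts by Caprara & Fischetti [4], for CG cuts by Eisenbrand [14], and for split cuts by Caprara & Letchford [5]. The first of these results was extended to polytopes in the unit cube by Letchford, Pokutta & Schulz [17]; see also Brugger & Schulz [3]. When the total number of variables is fixed, Bhardwaj & Narayanan [1] separate split cuts in polynomial time.

A second line of work is closer to ours in that it concerns cuts which remove the whole relaxation. Mahajan & Ralphs [18] showed that it is $\mathcal{NP}$-hard to decide whether some disjunction makes both $P^L$ and $P^R$ empty. Testing emptiness of the CG closure was shown to be $\mathcal{NP}$-hard by Cornuéjols & Li [12], and for polytopes in the unit cube by Cornuéjols, Lee & Li [10]. Lee [16] proved the same for the split closure in the unit cube, and deduced that split cut separation is $\mathcal{NP}$-hard there. The reductions in [10, 12, 16] start from number problems and give hardness in the weak sense, so they do not yield the theorem below.

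### 3.2. Hardness of separation

**Theorem 1** (Caprara & Letchford [5])**.** *Split cut separation is strongly $\mathcal{NP}$-complete, and remains so for pure ILPs whose constraints include $x\ge0$.*

*Proof.* Membership in $\mathcal{NP}$ is shown in Subsection 3.3. For hardness we use unweighted max-cut, which is $\mathcal{NP}$-complete [15], in the following form. Given a graph $G=(V,E)$ with no isolated vertices and an integer $K$ with $2\le K\le|E|$, is there a set $S\subseteq V$ with $|E\setminus\delta(S)|<K$?

Take integer variables $x_e$ for $e\in E$, $x_v$ for $v\in V$, and $x_0$. Let $P$ be defined by $x\ge0$ and
$$2x_v=x(\delta(v))\qquad(v\in V),\tag{1}$$
$$2x_0=x(E)+1,\tag{2}$$
$$2K-1\le Kx_e\le 2K+1\qquad(e\in E).\tag{3}$$
The constraints $x\ge0$ are implied by (1)–(3). The point to be separated is
$$x^*_e:=2,\qquad x^*_v:=|\delta(v)|,\qquad x^*_0:=|E|+\tfrac12 .$$
This instance can be built in polynomial time, and no numerator or denominator in it exceeds $2|E|+1$ in absolute value.

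The points of $P$ are obtained by choosing $t\in[-1,1]^E$ freely and setting
$$x_e=x_e^*+\frac{t_e}{K},\qquad x_v=x_v^*+\frac{t(\delta(v))}{2K},\qquad x_0=x_0^*+\frac{t(E)}{2K}.$$
Hence $P$ is symmetric about the half-integral point $x^*$. Moreover, for any integral $c$,
$$c(x-x^*)=\frac1{2K}\sum_{e=uv\in E}(2c_e+c_u+c_v+c_0)\,t_e ,$$
and $cx^*\notin\mathbb Z$ exactly when $c_0$ is odd. Maximizing over $t$, we see that $c$ is thin if and only if
$$c_0\text{ is odd}\qquad\text{and}\qquad\sum_{e=uv\in E}|2c_e+c_u+c_v+c_0|<K.\tag{4}$$

Suppose that $|E\setminus\delta(S)|<K$. Put $c_0:=-1$, $c_v:=1$ for $v\in S$, and all other components equal to zero. The term of an edge in (4) is $0$ if the edge is in $\delta(S)$ and $1$ otherwise, so (4) holds.

Conversely, suppose that $c$ satisfies (4), and let $S:=\{v\in V: c_v\text{ is odd}\}$. For an edge $uv\notin\delta(S)$ the number $c_u+c_v$ is even, so its term in (4) is odd and hence at least $1$. Therefore $|E\setminus\delta(S)|<K$.

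By Lemma 1, $x^*$ violates a split cut if and only if the max-cut instance has answer yes. □

The left hand sides and parity structure of (1) and (2) come from [5], where the incidence matrix of $G$, a row of ones and a block $-2I$ are used to define a cone. What we have changed is the use of the box (3), with $x^*$ at its centre.

### 3.3. Membership in $\mathcal{NP}$

This subsection is independent of the reduction and allows continuous variables. Its ingredients are known: the linear program below is essentially the membership LP of Bonami [2], and the cut is an MIR-inequality (see [13, 19]). We give the details to make the proof complete.

**Lemma 2.** *Let $x^*\in P$ and $s^*:=b-Ax^*$, and let $(c,d)$ be a disjunction with $f:=cx^*-d\in(0,1)$. Then $x^*$ violates a split cut obtained from $(c,d)$ if and only if there are $\mu,\nu\in\mathbb R^m_+$ with*
$$(\mu-\nu)A=c,\qquad f\mu s^*+(1-f)\nu s^*<f(1-f).\tag{5}$$

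*Proof.* Suppose that such a cut is violated, and consider the linear program
$$\max\{cr:\ -(1-f)s^*\le Ar\le fs^*\},$$
for which $r=0$ is feasible. If a feasible $r$ had $cr\ge f(1-f)$, then $x^*$ would lie on the segment joining $x^*-r/(1-f)\in P^L$ to $x^*+r/f\in P^R$, and would satisfy the cut. So the maximum is less than $f(1-f)$, and an optimal dual solution satisfies (5).

Conversely, assume (5). The functions $p(x):=\mu(b-Ax)$ and $q(x):=\nu(b-Ax)$ are non-negative on $P$. With $\varphi:=(\mu-\nu)b-d$ we have
$$p(x)-q(x)=\varphi+d-cx.\tag{6}$$
In particular $\varphi=f+p(x^*)-q(x^*)$. Since (5) gives $p(x^*)<1-f$ and $q(x^*)<f$, it follows that $0<\varphi<1$. Now consider the inequality
$$p(x)\ge\varphi\,(d+1-cx).$$
It holds on $P^R$, where its right hand side is at most zero. It holds on $P^L$, where (6) gives $p(x)\ge\varphi+(d-cx)\ge\varphi+\varphi(d-cx)$. It fails at $x^*$, because
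$$\varphi(1-f)-p(x^*)=f(1-f)-fp(x^*)-(1-f)q(x^*)>0.\qquad\square$$

We take as certificate a tuple $(c,d,\mu,\nu)$ satisfying the conditions of Lemma 2. These conditions can be checked in polynomial time, so it remains to bound the size of the tuple. We use the standard fact that a feasible rational mixed-integer linear program with bounded objective has an optimal solution whose encoding length is polynomial in that of the program [8, Section 4.8].

Suppose that $x^*$ violates a split cut obtained from $(\bar c,\bar d)$. Then $f:=\bar cx^*-\bar d$ lies in $(0,1)$. It is a multiple of $1/D$, where $D$ is the least common denominator of the components of $x^*$, so it has polynomial encoding length. With this $f$ fixed, minimize $f\mu s^*+(1-f)\nu s^*$ over all disjunctions $(c,d)$ and all $\mu,\nu\ge0$ such that
$$(\mu-\nu)A=c,\qquad cx^*-d=f.$$
This is a mixed-integer linear program of polynomial size, and its objective is bounded below by zero. By Lemma 2 it has a solution of value less than $f(1-f)$. An optimal solution of polynomial size is therefore a certificate. This completes the proof of Theorem 1.

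## 4. 0-1 programs and other classes of cuts

Lemma 1 also makes it easy to move the construction into the unit cube.

**Corollary 1.** *Split cut separation is strongly $\mathcal{NP}$-complete for pure ILPs with relaxation in the unit cube, even when the point to be separated is $(\frac12,\dots,\frac12)$.*

*Proof.* Take $P$ and $x^*$ from the proof of Theorem 1. Replace each variable $x_j$ by the sum of a block of $2x_j^*$ new integer variables, each bounded by $0$ and $1$. There are $N=10|E|+1$ new variables in all. Writing the substitution as $x=\sigma(y)$, let
$$Q:=\{y\in[0,1]^N:\sigma(y)\in P\},\qquad y^*:=(\tfrac12,\dots,\tfrac12).$$
Then $\sigma(y^*)=x^*$, and $Q$ is symmetric about $y^*$. Non-negativity and symmetry give $0\le x\le2x^*$ on $P$, so $\sigma(Q)=P$.

Let $\gamma$ be thin for $(Q,y^*)$, and let $k\ne l$ be indices in the same block. Raising $y^*_k$ to $1$ and lowering $y^*_l$ to $0$ gives a point of $Q$. Hence $|\gamma_k-\gamma_l|<1$, that is, $\gamma_k=\gamma_l$. It follows that $\gamma y=c\,\sigma(y)$ for an integral vector $c$, which is thin for $(P,x^*)$. In the other direction, a thin vector $c$ for $(P,x^*)$ yields a thin vector for $(Q,y^*)$ by the same formula. Now apply Lemma 1 to $Q$. □

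**Corollary 2.** *For polytopes in the unit cube, with all variables integer, the following problems are strongly $\mathcal{NP}$-hard:*

*(a) deciding whether the split closure is empty, and deciding whether the CG closure is empty;*

*(b) separation for any class of split cuts that contains all CG cuts, such as the CG cuts themselves or the MIR-inequalities.*

*Proof.* If $\gamma$ is thin for $(Q,y^*)$ and $d:=\lfloor\gamma y^*\rfloor$, then $\gamma y\le d$ and $-\gamma y\le-d-1$ are both CG cuts. They are violated by $y^*$, and both closures are empty. If there is no thin vector, then $y^*$ satisfies every split cut and lies in both closures. □

We end with two remarks on the instances.

First, the polytope $P$ of Theorem 1 contains no integer point, but this is not essential. Add an integer variable $z$ and let
$$P':=\{(x,z):Ax\le bz,\ 0\le z\le1\}.$$
This is the convex hull of $P\times\{1\}$ and the origin. If $c$ is thin for $(P,x^*)$ and $d:=\lfloor cx^*\rfloor$, then $cx-dz\le0$ is a CG cut for $P'$ violated by $(x^*,1)$. Conversely, setting $z=1$ turns a split cut for $P'$ violated by $(x^*,1)$ into a split cut for $P$ violated by $x^*$. So Theorem 1 also holds for feasible ILPs.

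Second, the proof in [5] has further by-products that we do not recover, notably hardness for $\{0,\frac12\}$-cuts. No reduction with a half-integral $x^*$ can give that result unless $\mathcal P=\mathcal{NP}$. Indeed, a violated $\{0,\frac12\}$-cut corresponds to a set of rows whose sum has even coefficients, an odd right hand side and slack less than $1$ [4]. At a half-integral point such a set has at most one row that is not tight, so it can be found by Gaussian elimination modulo 2. The hard instances of Section 3 are thus easy for $\{0,\frac12\}$-cuts.

## 5. Conclusion

We have reproved the theorem of Caprara and Letchford by separating the centre of a symmetric polytope. At that point, the existence of a violated split cut is equivalent to the existence of a thin vector, and for the polytope (1)–(3) thin vectors encode large cuts of a graph. The same argument gives strong hardness for 0-1 programs and for emptiness of the split and CG closures.

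The point used in the reduction lies in the relative interior of the relaxation, whereas a cutting plane algorithm normally separates a vertex. It would be interesting to see how far the symmetry argument can be adapted to that setting.
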